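# Sharp Stability of the Two-Moment Independence Criterion for Linear Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in linear non-Gaussian models requires deciding whether two linear mixtures of independent sources are independent. Li et al. showed that, for finitely many sources, exact constancy of the conditional mean and variance suffices, and built the LiNGIC test on this fact. Data can support only approximate constancy, and we determine how much dependence this leaves. If the one-directional LiNGIC is at most $\delta$, then HSIC is $O(\omega)$, where $\omega=\log\log(1/\delta)/\log(1/\delta)$. If the symmetric LiNGIC is at most $\delta$, then HSIC is $O(\omega^4)$. Both rates are optimal. The constants do not depend on the number of sources, only on one parameter that is finite for every finite mixture. For infinitely many sources, the exact criterion holds when a certain weakly shared part has all exponential moments, and can fail when it has only some.

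## 1 Introduction

Algorithms such as Direct-LiNGAM (Shimizu et al., 2011) orient causal edges by testing the independence of two linear mixtures

$$X=\sum_j b_j\varepsilon_j,\qquad Y=\sum_j a_j\varepsilon_j \tag{1}$$

of independent sources. Li et al. (2026, Theorem 4.2) proved that, for finitely many non-Gaussian sources of finite variance, $X\perp\!\!\!\perp Y$ exactly when $\mathbb E(Y\mid X)$ and $\operatorname{Var}(Y\mid X)$ are constant. Their criterion $\mathrm{LiNGIC}_1$ measures the failure of these two conditions, and LiNGIC adds the same measure with $X$ and $Y$ exchanged.

That theorem describes only the case where the criterion is zero. It does not say whether a small value forces weak dependence, or whether strong dependence can be hidden by adding sources. The second question matters because the number of latent sources is usually unknown. This paper answers both.

Our contributions are the following.

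- We bound the dependence of $X$ and $Y$ by the deviation of two conditional moments from constancy, uniformly in the number of sources. The theorem of Li et al. is the case of zero deviation.
- We show that the rates are optimal, including the iterated logarithm. Symmetrizing the criterion raises the optimal rate to its fourth power.
- We extend the exact criterion to infinitely many sources with unbounded coefficient ratios. A counterexample shows that the tail conditions cannot be relaxed to a single exponential moment.

## 2 Background

**Problem Definition.** The index set in (1) is finite or countable. The sources are independent, with mean zero and variance one, and may be Gaussian. We scale so that $\sum a_j^2\le1$ and $\sum b_j^2\le 1$. A source is *shared* if $a_jb_j\ne0$. For complex variables, $\operatorname{Cov}(U,U')=\mathbb EUU'-\mathbb EU\,\mathbb EU'$. Define

$$D(t,s)=\operatorname{Cov}(e^{itX},e^{isY}),\qquad 
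\Delta(Y|X)^2=\int_{-1}^1\sum_{q=1}^2|\operatorname{Cov}(Y^q,e^{itX})|^2\,dt .$$

Independence means $D\equiv0$. Constant conditional mean and variance give $\Delta(Y|X)=0$.

**Kernel Criteria.** Take the Gaussian kernel $e^{-(x-x')^2/2}$ and the polynomial kernel $(1+yy')^2$, and let $\gamma=\mathcal N(0,1)$. The criteria of Gretton et al. (2005) and Li et al. (2026) are then

$$\mathrm{HSIC}(X,Y)=\iint|D(t,s)|^2\,d\gamma(t)\,d\gamma(s),$$

$$\mathrm{LiNGIC}_1(X,Y)=\int\big(2|\operatorname{Cov}(Y,e^{itX})|^2+|\operatorname{Cov}(Y^2,e^{itX})|^2\big)\,d\gamma(t),$$

and $\mathrm{LiNGIC}(X,Y)=\mathrm{LiNGIC}_1(X,Y)+\mathrm{LiNGIC}_1(Y,X)$.

**Definition 2.1.** For $K\ge1$, the *weakly shared part* of $X$ is

$$V_K=\sum_{j:\ 0<K|a_j|<|b_j|}b_j\varepsilon_j .$$

The ordered pair $(X,Y)$ is *$K$-regular* if $\mathbb E\exp(V_K^2/K^2)\le2$.

Every finite mixture is $K$-regular once $K\ge\max_{a_j\neq0}|b_j/a_j|$, because then $V_K=0$. No moment beyond the second is needed. Mixtures of uniformly sub-Gaussian sources are $K$-regular for a $K$ that does not depend on the coefficients. By Jensen's inequality, regularity is preserved when $K$ increases or sources are deleted.

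Our rates use the continuous nondecreasing function

$$\omega(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)}\quad(0<\delta\le e^{-e}),$$

with $\omega(0)=0$ and $\omega(\delta)=1/e$ for $\delta>e^{-e}$.

## 3 Motivation

The following heuristic explains the rates and is not used in the proofs. The mixed cumulants of $(X,Y)$ are $\kappa_{p,q}=\sum_jb_j^pa_j^q\kappa_{p+q}(\varepsilon_j)$, with $p,q\geq1$. Constant conditional mean and variance remove those with $q\le2$. The others are constrained only because the sources are probability distributions.

An error $\delta$ on a bounded interval of frequencies lets one read about $k=1/\omega(\delta)$ derivatives. Positivity then forces the $n$-th cumulant of a well-shared source to be $O(k^{1-n/2})$. The first cumulant missed by the symmetric criterion is $\kappa_{3,3}$, which suggests $|D|\approx k^{-2}$. With only one direction, a source with $a_j\approx1$ and $b_j\approx k^{-1/2}$ can remain far from Gaussian, which suggests $|D|\approx k^{-1/2}$.

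## 4 Method

We first state the quantitative characterization. We then apply it to the kernel criteria, and finally turn to infinitely many sources.

### 4.1 Quantitative Characterization of Independence

**Theorem 4.1.** *For each $K\ge1$ there is a constant $C_K$ such that the following hold for all mixtures (1) and all real $t,s$, with $T=1+|t|+|s|$.*

*(i) If $(X,Y)$ is $K$-regular, then*
$$|D(t,s)|\le C_K\,T^3\,\omega\big(\Delta(Y|X)\big)^{1/2}.$$

*(ii) If $(X,Y)$ and $(Y,X)$ are both $K$-regular, then*
$$|D(t,s)|\le C_K\,T^6\,\omega\big(\max\{\Delta(Y|X),\Delta(X|Y)\}\big)^{2}.$$

*Proof sketch.* The two moment conditions give an approximate Stein identity with weights $\alpha_j=a_j^2/b_j^2$. For an increasing test function, every source contributes a nonnegative term. An increasing function with band-limited derivative therefore yields Gaussian tail bounds up to level $\sqrt k$. After truncation, the identity extends to a complex disc of radius of order $\sqrt k$. A contour integral counts the zeros of the sources' moment generating functions with weights $\alpha_j$, and this count is exponentially small. Each source is thus either negligible or free of zeros in the disc, and in the second case its cumulants are small. The full proof is in Appendix B. $\square$

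Taking finitely many sources and $\Delta(Y|X)=0$ in (i) recovers the nontrivial implication of Li et al. (2026, Theorem 4.2).

### 4.2 Optimal Rates for the Statistics

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1(i) and (ii), respectively,*

$$\mathrm{HSIC}\le C_K'\,\omega(\mathrm{LiNGIC}_1),\qquad \mathrm{HSIC}\le C_K'\,\omega(\mathrm{LiNGIC})^4 .$$

*Proof.* The density of $\gamma$ exceeds $1/5$ on $[-1,1]$, so $\Delta(Y|X)^2\le5\,\mathrm{LiNGIC}_1(X,Y)$. Also $\omega(\sqrt{5\delta})\le C\omega(\delta)$. Square the bounds of Theorem 4.1 and integrate. $\square$

**Theorem 4.3** (Optimality). *There is $c>0$ such that, for every sufficiently small $\delta>0$, there are*

*(i) a mixture of six non-Gaussian sources with $\mathrm{LiNGIC}_1\le\delta$ and $\mathrm{HSIC}\ge c\,\omega(\delta)$;*

*(ii) a mixture of eight non-Gaussian sources with $\mathrm{LiNGIC}\le\delta$ and $\mathrm{HSIC}\ge c\,\omega(\delta)^4$.*

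*Both mixtures are $3$-regular in both orders.*

The proof is in Section 6. Thus, for fixed $K\ge3$, the worst-case rate is already attained with a bounded number of sources. Li et al. symmetrized their criterion for numerical reasons. These results show that symmetrization also strictly improves its population guarantee.

### 4.3 Infinitely Many Sources

**Theorem 4.4.** *(i) Suppose that, for some $K$, $\mathbb Ee^{\lambda|V_K|}<\infty$ for every $\lambda>0$. If $\mathbb E(Y\mid X)$ and $\operatorname{Var}(Y\mid X)$ are constant, then every shared source is Gaussian and $X\perp\!\!\!\perp Y$.*

*(ii) There is a countable mixture of non-Gaussian sources, with $\mathbb Ee^{\lambda|X|}+\mathbb Ee^{\lambda|Y|}<\infty$ for some $\lambda>0$, for which $\mathbb E(Y\mid X)$ and $\operatorname{Var}(Y\mid X)$ are constant but $X$ and $Y$ are dependent.*

The proof is in Appendix D. The partial sums in (ii) are finite mixtures with $\mathrm{LiNGIC}_1\to0$ and with HSIC tending to a positive limit. By Jensen's inequality, their weakly shared parts have a uniformly bounded exponential moment. So if Definition 2.1 is relaxed to $\mathbb Ee^{|V_K|/K}\le2$, Theorem 4.1(i) fails for every rate that tends to zero.

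## 5 Related Works

The characterization of normality by linear regression and homoscedasticity of finite linear forms appears as Theorem 5.7.1 of Kagan et al. (1973). It rests on the $\alpha$-decomposition theorem of Linnik and Zinger, as does the criterion of Li et al. (2026). The closest stability result we know is that of Nguyen & Dinh (2000), which concerns two summands and the conditional moments of one given their sum. We know of no earlier bound that is uniform in the number of sources, or of an earlier optimal rate.

For Cramér's decomposition theorem, Sapogov proved the rate $(\log(1/\delta))^{-1/2}$ in Kolmogorov distance, and Maloshevskii proved it sharp. Bobkov et al. (2015) review and extend this work. We borrow Sapogov's strategy of truncating and then working in a complex disc. In our setting the characteristic functions carry arbitrary positive exponents and only a bounded frequency interval is available, so the tail bounds and the exclusion of zeros need different arguments. These use a weighted form of the zero-bias transform of Goldstein & Reinert (1997). Passing from zero-free regions to cumulant bounds is an established technique (Michelen & Sahasrabudhe, 2019; Eremenko & Fryntov, 2021).

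Infinite linear forms were studied under bounded coefficient ratios by Mamai, Ramachandran (1967) and Ibragimov (2013); see Feldman (2026) for the history. The case $V_K=0$ of Theorem 4.4(i) follows from the classical denumerable $\alpha$-decomposition theorem, which requires exponents bounded away from zero. Theorem 4.4 addresses exponents that tend to zero.

## 6 Examples

We now prove Theorem 4.3. The next lemma, proved in Appendix C, supplies sources with prescribed cumulants.

**Lemma 6.1.** *Let $n\ge2$. Let $\Psi$ be holomorphic on $|z|\le10\sqrt n$ and real on the real axis, with $\Psi(z)=O(z^3)$ at zero and $|\Psi|\le n/4$. There is a finitely valued random variable $\xi[\Psi]$, with mean zero and variance one, such that*

$$\big|\mathbb Ee^{z\xi[\Psi]}-e^{z^2/2+\Psi(z)}\big|\le2e^{2n}(|z|/\sqrt n)^{n+1}\qquad(|z|\le\sqrt n).$$

**Construction.** Let $n$ be large. In each example we form an unnormalized mixture $(X^\circ,Y^\circ)$ with coefficients $(b_j,a_j)$ from independent sources associated with functions $\Psi_j$. Put

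$$L(u,v)=\sum_j\Big[\tfrac12(b_ju+a_jv)^2+\Psi_j(b_ju+a_jv)\Big],\qquad L^\times(u,v)=L(u,v)-L(u,0)-L(0,v).$$

*Example (i).* Let $\tau=1/(100\sqrt n)$, $\psi(z)=\log\cosh z-z^2/2$, and

$$\Psi_\pm(z)=-\tfrac12(\tau^{-2}\pm\tau^{-1})\,\psi(\tau z).$$

Since $|\psi(z)|\le|z|^4/10$ for $|z|\le1/10$, Lemma 6.1 applies to $\Psi_\pm$. We use four sources.

| Source | $\Psi_j$ | $(b_j,a_j)$ |
|---|---|---|
| Rademacher | $\psi$ | $(\tau,1)$ |
| $\xi[0]$ | $0$ | $(\sqrt\tau,-\sqrt\tau)$ |
| $\xi[\Psi_+]$ | $\Psi_+$ | $(1,1)$ |
| $\xi[\Psi_-]$ | $\Psi_-$ | $(1,-1)$ |

Here $\sum a_jb_j=0$, $(\Psi_+'-\Psi_-')(u)=-\psi'(\tau u)$, and $(\Psi_+''+\Psi_-'')(u)=-\psi''(\tau u)$. Hence

$$\partial_vL(u,0)=0,\qquad\partial_v^2L(u,0)=\mathbb E(Y^\circ)^2. \tag{2}$$

On fixed discs $\Psi_\pm=O(\tau^2)$. So $L^\times(it,is)=-\tau t(\tan s-s)+O(\tau^2)$ for $t,s\in[1/4,1/2]$.

*Example (ii).* Let $\lambda=10^{-8}n^{-2}$, $c_{\pm1}=\pm13$, $c_{\pm2}=\mp8$ and $c_{\pm3}=\pm1$. For $r=\pm1,\pm2,\pm3$, use the source $\xi[\lambda c_rz^6]$ with coefficients $(1,r)$. Since $\sum_rc_r(u+rv)^6=-960u^3v^3$,

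$$L(u,v)=3u^2+14v^2-960\lambda u^3v^3 .$$

Thus (2) holds, and it also holds with the two coordinates exchanged.

In both examples, add independent sources $N,N'$ with density proportional to $(\sin x/x)^6$, rescaled to variance one. Their characteristic function $\phi_N$ vanishes outside some interval $[-t_0,t_0]$ and is at least $1/2$ on $[-1,1]$. Set

$$X=(X^\circ+N)/6,\qquad Y=(Y^\circ+N')/6 .$$

Both variances are at most one. For $K=3$, the only weakly shared source in either order is the Rademacher source, so both orders are $3$-regular.

**Results.** On $|u|\le t_0$, $|v|\le1/2$, the summands of $L$ are bounded uniformly in large $n$. Lemma 6.1 gives

$$\mathbb Ee^{uX^\circ+vY^\circ}=e^{L(u,v)}+O\big((C/n)^{n/2}\big). \tag{3}$$

By (2) and Cauchy's estimate in $v$, we have $\operatorname{Cov}((Y^\circ)^q,e^{itX^\circ})=O((C/n)^{n/2})$ for $q=1,2$ and $|t|\le t_0$. Moreover,

$$\operatorname{Cov}(Y^q,e^{itX})=6^{-q}\phi_N(t/6)\operatorname{Cov}\big((Y^\circ)^q,e^{itX^\circ/6}\big),$$

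so the same bound holds for $(X,Y)$ at every real $t$. For large $n$, this gives $\mathrm{LiNGIC}_1\le n^{-n/2}$ in Example (i). Applied in both directions, it gives $\mathrm{LiNGIC}\le n^{-n/2}$ in Example (ii).

For $t,s\in[1/4,1/2]$, (3) also gives

$$|D(6t,6s)|\ge c|L^\times(it,is)|-O\big((C/n)^{n/2}\big).$$

Hence $\mathrm{HSIC}\ge c/n$ in Example (i) and $\mathrm{HSIC}\ge c/n^4$ in Example (ii). Choose the least $n$ with $n^{-n/2}\le\delta$. Then $\omega(\delta)\le C/n$, which proves Theorem 4.3. $\square$

## 7 Conclusion and Discussion

We found the optimal modulus of stability for the two-moment independence criterion, in one direction and in both, uniformly in the number of sources. The results concern worst-case population quantities, so they are consistent with good power at typical alternatives. We have not optimized the dependence on $K$. We also leave open whether the counterexample of Theorem 4.4(ii) can satisfy the moment conditions in both directions.

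# Appendix

**Organization of Appendices**

- Section A: Notations and Preliminaries.
- Section B: Proof of Theorem 4.1.
- Section C: Proof of Lemma 6.1.
- Section D: Proof of Theorem 4.4.

## A Notations and Preliminaries

Let $S$ be the set of shared sources. Sums over $j$ run over $S$ unless indicated otherwise. Write

$$X_j=b_j\varepsilon_j,\quad r_j=a_j/b_j,\quad\alpha_j=r_j^2,\quad W=\sum X_j,\quad W_j=W-X_j,\quad\sigma^2=\sum a_j^2\le1.$$

For $|t|\le1$ we have $|\mathbb Ee^{itX_j}-1|\le1/2$, and $\theta_j(t)$ denotes the principal logarithm of $\mathbb Ee^{itX_j}$. In Section B, the constants $C,c>0$ and the meaning of "large $k$" depend only on $K$.

We use four classical facts.

**(P1) Two-constants theorem.** Let $g$ be holomorphic on $|z|\le R$, with $|g|\le e^k$ there and $|g|\le e^{-k}$ on a diameter. Then $|g|\le e^{-k/2}$ on $|z|\le R/10$. Indeed, in each half-disc the harmonic measure of the arc at such points is at most $\frac4\pi\arctan\frac1{10}<\frac14$.

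**(P2) Minimum modulus.** If $g$ is entire, $g(0)=1$ and $R>0$, there is $\rho\in(R,2R)$ with
$$\min_{|z|=\rho}\log|g|\ge-7\max_{|z|\le11R}\log|g|.$$
This follows from Levin (1980, Chapter I, Theorem 11), with radius $2R$ and $\eta=1/20$: the excluded discs have total diameter at most $0.8R$.

**(P3) Borel–Carathéodory.** If $g=\sum_{n\ge1}g_nz^n$ is holomorphic and $\operatorname{Re}g\le\beta$ on $|z|<R$, then $|g_n|\le2\beta R^{-n}$.

**(P4) Grace–Walsh–Szegő** (Rahman & Schmeisser, 2002, §3.4). Let $\Phi$ be a symmetric polynomial in $d$ variables, affine in each and of total degree $d$. If $|z_1|,\dots,|z_d|\ge\rho$, then $\Phi(z_1,\dots,z_d)=\Phi(\zeta,\dots,\zeta)$ for some $|\zeta|\ge\rho$.

## B Proof of Theorem 4.1

### B.1 An approximate Stein identity

Write $\Delta=\Delta(Y|X)$ and assume $\Delta\le1$. Let $U$ be uniform on $[0,1]$ and independent of the sources. Define a measure $\mu^*$ of mass $\sigma^2$ and a signed measure $\nu$ by

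$$\int g\,d\mu^*=\sum\alpha_j\mathbb E[X_j^2g(W_j+UX_j)],\qquad\nu=\mu^*-\sigma^2\operatorname{Law}(W).$$

If $f$ has a bounded continuous derivative, then $\mathbb E[X_jf(W_j)]=0$, and so

$$\sum\alpha_j\mathbb E[X_jf(W)]-\sigma^2\mathbb Ef'(W)=\int f'\,d\nu. \tag{4}$$

**Lemma B.1.** *For $|t|\le1$, with $\hat\nu(t)=\int e^{itx}d\nu(x)$,*

$$\Big|\sum r_j\theta_j(t)\Big|\le2\Delta,\qquad\Big|\sum\alpha_j\theta_j'(t)+\sigma^2t\Big|\le6\Delta,\qquad|t\hat\nu(t)|\le6\Delta .$$

*Proof.* Put $u_q(t)=\operatorname{Cov}(Y^q,e^{itX})/\mathbb Ee^{itX}$. The denominator has modulus at least $1/2$. Differentiating the logarithm of the joint characteristic function in $s$ at $s=0$ gives

$$\sum r_j\theta_j'=iu_1,\qquad\sum\alpha_j\theta_j''+\sigma^2=u_1^2-u_2 .$$

Termwise differentiation is valid also for countable $S$: for $|s|\le1/5$ all factors are uniformly bounded away from zero, and $\sum(a_j^2+b_j^2)<\infty$. Integrating from $0$ to $t$ and using Cauchy–Schwarz gives the bounds $2\Delta$ and $4\Delta^2+2\Delta\le6\Delta$. Finally, (4) with $f(x)=e^{itx}$ gives

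$$t\hat\nu(t)=-\mathbb Ee^{itW}\Big(\sum\alpha_j\theta_j'(t)+\sigma^2t\Big).\qquad\square$$

### B.2 Tail bounds and extrapolation

From now on $(X,Y)$ is $K$-regular, $k$ is a large integer, and

$$\Delta\le k^{-4k}. \tag{5}$$

Write $\langle x\rangle=\min(|x|,k)$. This function is subadditive.

**Lemma B.2.** *Each of the following is at most $(Ck)^k$:*

$$\mathbb E\langle W\rangle^{2k},\qquad\sum(1+\alpha_j)\mathbb E[X_j^2\langle X_j\rangle^{2k}],\qquad\int\langle x\rangle^{2k}\,d|\nu|.$$

*Proof.* Let $f(x)=\int_0^x\big(2k\sin\frac y{2k}\big)^{2k}dy$. It is odd and increasing, with $f'(x)\le x^{2k}$ and $|f(x)|\le|x|^{2k+1}$. We claim that for all real $x,w$,

$$xf(x)\ge\frac{x^2f'(x)}{6k},\qquad x\big(f(w+x)-f(w)\big)\ge60^{-k}x^2\langle x\rangle^{2k}. \tag{6}$$

For $0\le x\le\pi k$, concavity of the sine gives $f(x)\ge xf'(x)/(2k+1)$. For $x>\pi k$,

$$f(x)\ge\Big\lfloor \frac x{\pi k}\Big\rfloor f(\pi k)\ge \frac{xf'(\pi k)}{4k+2},$$

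and $f'$ is maximal at $\pi k$. This proves the first inequality.

For the second, take $x\neq0$ and put $y=\langle x\rangle$. The function $f'$ increases with the distance to $2\pi k\mathbb Z$. Its integral over any interval of length $y$ is therefore at least $2f(y/2)\ge y(y/\pi)^{2k}/(6k)$. An interval of length $|x|$ contains at least $|x|/(2y)$ nonoverlapping intervals of length $y$. Since $12k\pi^{2k}\le60^k$, (6) follows.

Now $f'$ is a trigonometric polynomial with frequencies $l/k$, $|l|\le k$, and the absolute values of its coefficients sum to $(2k)^{2k}$. Lemma B.1, (5) and $\hat\nu(0)=0$ give $|\int f'd\nu|\le6k\Delta(2k)^{2k}\le1$. By (4) and (6),

$$\sum\alpha_j\mathbb E[X_jf(W)]\le\mathbb Ef'(W)+1,\qquad\mathbb E[X_jf(W)]\ge60^{-k}\mathbb E[X_j^2\langle X_j\rangle^{2k}]\ge0. \tag{7}$$

Let $V=V_K$ and $I=\mathbb E[Wf(W)]$, which is finite because $f$ is Lipschitz. Shared sources outside $V$ have $K^2\alpha_j\ge1$. So (7) gives

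$$I\le K^2\big(\mathbb Ef'(W)+1\big)+\mathbb E[Vf(W)].$$

Splitting according to whether $W^2\ge24K^2k$, and whether $|W|\ge4|V|$, we obtain

$$K^2f'(W)\le\tfrac14Wf(W)+K^2(24K^2k)^k,\qquad|Vf(W)|\le\tfrac14Wf(W)+(4V)^{2k+2}.$$

Therefore

$$I\le(Ck)^k+2\,\mathbb E(4V)^{2k+2}. \tag{8}$$

Regularity has not been used so far. It gives $\mathbb EV^{2k+2}\le2(k+1)!\,K^{2k+2}$, so $I$ and $\mathbb Ef'(W)$ are at most $(Ck)^k$. Since $I=\sum\mathbb E[X_jf(W)]$, (7) proves the second assertion.

The first assertion follows from (6) with $w=0$ and from $\langle x\rangle^{2k}\le1+x^2\langle x\rangle^{2k}$. The same inequality gives $\mathbb E\langle X_j\rangle^{2k}\le(Ck)^k$, and subadditivity then gives $\mathbb E\langle W_j\rangle^{2k}\le(Ck)^k$. Hence

$$\int\langle x\rangle^{2k}d\mu^*\le4^k\sum\alpha_j\Big(b_j^2\,\mathbb E\langle W_j\rangle^{2k}+\mathbb E[X_j^2\langle X_j\rangle^{2k}]\Big)\le(Ck)^k .$$

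Together with the first assertion, this proves the third. $\square$

**Lemma B.3.** *There is $c_1=c_1(K)>0$ such that $|t\hat\nu(t)|\le e^{-2k}$ for $|t|\le c_1\sqrt k$.*

*Proof.* Let $\nu_0$ be the restriction of $\nu$ to $[-k,k]$. Lemma B.2 gives, on the real line,

$$|\hat\nu-\hat\nu_0|\le(C/k)^k,\qquad|\hat\nu_0^{(k)}|\le(Ck)^{k/2}.$$

By Lemma B.1, $|\hat\nu_0(l/k)|\le(C/k)^k$ for $l=1,\dots,k$. The absolute values of the Lagrange basis polynomials for these nodes sum to at most

$$\frac{(2k(1+|t|))^{k-1}}{(k-1)!}\le(2e(1+|t|))^k.$$

The interpolation remainder is at most $(Ck)^{k/2}(1+|t|)^k/k!$. Hence $|\hat\nu(t)|\le\big(C(1+|t|)/\sqrt k\big)^k$ for all real $t$. Take $c_1$ small. $\square$

### B.3 Truncation and absence of zeros

In this subsection $S$ is finite. By Lemma B.2 and Markov's inequality, we can fix $B=A\sqrt k\le k$, with $A=A(K)\ge1$, such that

$$\mathbb P(|W|>B)+\sum(1+\alpha_j)\mathbb E[X_j^2;\,|X_j|>B]\le\tfrac12e^{-4k}. \tag{9}$$

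Call $(\tilde\varepsilon_j)_{j\in S}$ *admissible* if each $\tilde\varepsilon_j$ is a centered function of $\varepsilon_j$ and, with $d_j=\|\varepsilon_j-\tilde\varepsilon_j\|_2$,

$$\mathbb E\tilde\varepsilon_j^2\le1,\qquad|b_j\tilde\varepsilon_j|\le2B,\qquad\sum(a_j^2+b_j^2)d_j^2\le e^{-4k}.$$

By (9), centering $\varepsilon_j\mathbf 1\{|X_j|\le B\}$ gives an admissible family. A tilde marks quantities built from the $\tilde\varepsilon_j$.

**Lemma B.4.** *For every admissible family there are $R=c\sqrt k$ and $v_j\ge0$ with $\sum(1+\alpha_j)v_j\le C$ such that the following holds. If $|r_j|>e^{-k/10}$, then $\tilde\theta_j$ extends to a smooth logarithm of $\mathbb Ee^{it\tilde X_j}$ on $[-R,R]$, and on that interval*

$$|\tilde\theta_j^{(3)}|\le v_jk^{-1/2},\qquad|\tilde\theta_j^{(6)}|\le v_jk^{-2}.$$

*Proof.* Let $M_j(z)=\mathbb Ee^{z\tilde X_j}$ and $M=\prod M_j$. On the real axis put $\Lambda_j=\log M_j\ge0$ and $\Lambda=\sum\Lambda_j$. Consider the entire function

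$$H(z)=\sum\alpha_j\mathbb E[\tilde X_je^{z\tilde W}]-\sigma^2zM(z)=M(z)\Big(\sum\alpha_j\frac{M_j'(z)}{M_j(z)}-\sigma^2z\Big).$$

*Step 1: the imaginary axis.* We have

$$\mathbb E[\tilde X_je^{z\tilde W}]=\mathbb E[\tilde X_j(e^{z\tilde X_j}-1)]\;\mathbb Ee^{z\tilde W_j}. \tag{10}$$

For $z=it$, the first factor has modulus at most $|t|b_j^2$. Removing the tildes changes it by at most $2|t|b_j^2d_j$, because

$$|x(e^{itx}-1)-y(e^{ity}-1)|\le|t||x-y|(|x|+|y|).$$

The second factor and $M(it)$ each change by at most $|t|e^{-2k}$. Without tildes, $H(it)$ becomes $it\hat\nu(t)$, by (4). Since $\sum a_j^2d_j\le e^{-2k}$, Lemma B.3 gives

$$|H(it)|\le(1+2|t|+2t^2)e^{-2k}\le e^{-k}\qquad(|t|\le c_1\sqrt k).$$

*Step 2: growth.* For $u\ge0$ and $|x|\le2B$ we have $x^2e^{ux}\le x^2+2Bx(e^{ux}-1)$. Thus $\Lambda_j''(u)\le b_j^2+2B\Lambda_j'(u)$, and $\Lambda''(u)\le1+2B\Lambda'(u)$.

Suppose $\Lambda'(u)=20B$ for some $0\le u\le k/(30B)$. Under the law tilted by $e^{u\tilde W}$, the variable $\tilde W$ has mean $20B$ and variance at most $41B^2$. By Chebyshev's inequality it lies in $[10B,30B]$ with tilted probability at least $1/2$. Undoing the tilt gives

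$$\mathbb P(\tilde W\ge10B)\ge\tfrac12e^{-30Bu}\ge\tfrac12e^{-k}.$$

But (9) and $\|W-\tilde W\|_2\le e^{-2k}$ bound this probability by $2e^{-4k}$, a contradiction. Since $\Lambda'(0)=0$ and the same argument applies to $-\tilde W$,

$$\Lambda(u)\le20B|u|\qquad(|u|\le k/(30B)).$$

Let $R_0=\min\{c_1\sqrt k,\,k/(30B)\}$. On $|z|\le R_0$ we get $|M(z)|\le e^{20B|z|}$. By (10), we also get $|H(z)|\le2|z|e^{22B|z|}\le e^k$. Step 1 and (P1) now give

$$|H(z)|\le e^{-k/2}\qquad(|z|\le R_0/10). \tag{11}$$

*Step 3: counting zeros.* Put $R_1=R_0/300$. By (P2), there is $\rho\in(R_1,2R_1)$ with $\log|M|\ge-1540BR_1\ge-k/4$ on $|z|=\rho$. Let $n_j$ be the number of zeros of $M_j$ in $|z|<\rho$. The argument principle and (11) give

$$\sum\alpha_jn_j=\frac1{2\pi i}\oint_{|z|=\rho}\frac HM\,dz\le\rho e^{-k/4}\le e^{-k/5}.$$

So $n_j=0$ whenever $|r_j|>e^{-k/10}$.

*Step 4: derivatives.* Let $\beta_j=\Lambda_j(R_1)+\Lambda_j(-R_1)$. Step 2 gives $\sum\beta_j\le k$. Since $M\ge1$ on the real axis, integrating $H/M$ and using (11) gives $\sum\alpha_j\beta_j\le R_1^2+2R_1\le Ck$.

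By convexity, $\log|M_j(z)|\le\Lambda_j(\operatorname{Re}z)\le\beta_j$ on $|z|\le R_1$. When $n_j=0$, (P3) applies to $\log M_j$. It bounds the $n$-th derivative by $C\beta_jR_1^{-n}$ on $|z|\le R_1/2$, for $n=3,6$. Take $R=R_1/2$ and $v_j=C\beta_j/k$. $\square$

**Lemma B.5.** *For every admissible family, and for $p\ge1$, $q\in\{1,2\}$, $p+q\le5$,*

$$\Big|\sum b_j^pa_j^q\,\kappa_{p+q}(\tilde\varepsilon_j)\Big|\le e^{-k/4}.$$

*Proof.* Let $|t|\le1$. The derivative of $x\mapsto e^{itx}-itx$ has modulus at most $|x|$. So the characteristic functions of the centered variables $X_j$ and $\tilde X_j$ differ by at most $2b_j^2d_j$, and $|\theta_j-\tilde\theta_j|\le4b_j^2d_j$. By Lemma B.1 and admissibility, the functions

$$F_1(t)=\sum r_j\tilde\theta_j(t),\qquad F_2(t)=\sum\alpha_j\tilde\theta_j(t)+\sigma^2t^2/2$$

are bounded by $Ce^{-2k}$ on $[-1,1]$.

On this interval the characteristic functions have modulus at least $1/2$, so Hölder's inequality gives $|\tilde\theta_j^{(6)}|\le C\mathbb E\tilde X_j^6\le CB^4b_j^2$. Hence $|F_q^{(6)}|\le CB^4$. The degree-five Taylor polynomial of $F_q$ is therefore bounded by $CB^4e^{-2k}$ on $|t|\le e^{-k/3}$. After rescaling, its coefficients are at most $CB^4e^{-2k}e^{5k/3}$ in modulus. The quantity in the lemma is $|F_q^{(p+q)}(0)|\le CB^4e^{-k/3}\le e^{-k/4}$. $\square$

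### B.4 Completion of the proof

We may assume there are finitely many sources. Indeed, partial sums are $K$-regular and converge in $L^2$, the quantities $D$ and $\Delta$ converge with them, and $\omega$ is continuous.

It suffices to prove $|D|\le CT^3k^{-1/2}$ under (5), and $|D|\le CT^6k^{-2}$ when (5) and regularity hold in both directions. To see this, let $\Delta$ denote the relevant deviation. If $\Delta=0$, let $k\to\infty$. If $\Delta$ is small and positive, the largest $k$ satisfying (5) has $1/k\le C\omega(\Delta)$. Otherwise $|D|\le2$ suffices. That trivial bound also lets us assume $T\le R/2$.

Let $G\subset S$, and let $e^{L(t,s)}$ be the characteristic function of $\sum_G(b_j,a_j)\tilde\varepsilon_j$. For our choices of $G$, Lemma B.4 supplies the logarithm at the points used. Then

$$|D(t,s)|\le|ts|\sum_{S\setminus G}|a_jb_j|+2Te^{-2k}+|L(t,s)-L(t,0)-L(0,s)|. \tag{12}$$

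The first term comes from telescoping the product over sources and using $|\operatorname{Cov}(e^{ib_jt\varepsilon_j},e^{ia_js\varepsilon_j})|\le|a_jb_jts|$. The second is the cost of replacing $\varepsilon_j$ by $\tilde\varepsilon_j$ on $G$. The third uses $|e^z-e^w|\le|z-w|$ in the closed left half-plane.

**Part (i).** Take $G=\{j\in S:e^{-k/10}<|r_j|\le R/(2T)\}$. Since $|a_jb_j|=|r_j|b_j^2=a_j^2/|r_j|$,

$$\sum_{S\setminus G}|a_jb_j|\le e^{-k/10}+2T/R\le CTk^{-1/2}. \tag{13}$$

For $j\in G$ we have $|t|+|r_js|\le R$. By Lemma B.4,

$$\begin{aligned}L(t,s)-L(t,0)-L(0,s)&=\sum_G\int_0^t\!\!\int_0^{r_js}\tilde\theta_j''(x+y)\,dy\,dx\\&=-ts\sum_Ga_jb_j\mathbb E\tilde\varepsilon_j^2+O\Big(T^3k^{-1/2}\sum_G(|r_j|+\alpha_j)v_j\Big).\end{aligned}$$

The last sum is at most $C$. Lemma B.5 with $p=q=1$, together with (13), shows that $|\sum_Ga_jb_j\mathbb E\tilde\varepsilon_j^2|\le CTk^{-1/2}$. Now (12) proves (i).

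**Part (ii).** Let $\tilde\varepsilon_j$ be the centered version of $\varepsilon_j\mathbf 1\{\max(|a_j|,|b_j|)|\varepsilon_j|\le B\}$. By (9) in both directions, this family is admissible for both orders of the pair. Take

$$G=\{j\in S:e^{-k/10}<|r_j|<e^{k/10}\},\qquad\text{so that}\qquad\sum_{S\setminus G}|a_jb_j|\le2e^{-k/10}.$$

If $j\in G$ and $|r_j|\le1$, its contribution to $L$ is $\tilde\theta_j(t+r_js)$. By Lemma B.4, this differs from its degree-five Taylor polynomial by at most $v_jT^6k^{-2}$. If $|r_j|>1$, use the same bound with $X$ and $Y$ exchanged. Summing over $G$ gives

$$|L(t,s)-L(t,0)-L(0,s)|\le CT^6k^{-2}+T^5\sum_{\substack{p,q\ge1\\p+q\le5}}\Big|\sum_Gb_j^pa_j^q\kappa_{p+q}(\tilde\varepsilon_j)\Big|.$$

Every pair in this sum has $\min(p,q)\le2$. So Lemma B.5, in one direction or the other, bounds the corresponding sum over all of $S$ by $e^{-k/4}$. Each term with $j\in S\setminus G$ has modulus at most $CB^3|a_jb_j|$. The inner sums are therefore at most $CB^3e^{-k/10}\le k^{-2}$ in modulus, and (12) proves (ii). $\square$

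## C Proof of Lemma 6.1

Let $P$ be the Taylor polynomial of $e^\Psi$ of order $n$. On $|z|\le5\sqrt n$, Cauchy's estimates give

$$|P-e^\Psi|\le e^{n/4}2^{-n}<e^{-n/4}\le|e^\Psi|.$$

So the zeros $z_1,\dots,z_d$ of $P$, where $d=\deg P\le n$, have modulus at least $5\sqrt n$.

Let $Z\sim\mathcal N(0,1)$. The Hermite polynomial $\mathrm{He}_l(x)=\mathbb E(x+iZ)^l$ has all its zeros in $[-2\sqrt{l-1},2\sqrt{l-1}]$ for $l\geq 1$. It also satisfies $\mathbb E[\mathrm{He}_l(Z)e^{zZ}]=z^le^{z^2/2}$. Thus $w(x)=\mathbb EP(x+iZ)$ is a real polynomial of degree $d$, and

$$\mathbb E[w(Z)e^{zZ}]=P(z)e^{z^2/2}. \tag{14}$$

Fix a real $x$ with $|x|\le2\sqrt n$. If $d\ge1$, apply (P4) to $\Phi(z_1,\dots,z_d)=\mathbb E\prod_l(x-z_l+iZ)$. It shows that $w(x)$ is a nonzero multiple of $\mathrm{He}_d(x-\zeta)$, where $|x-\zeta|\ge3\sqrt n$. So $w(x)\ne0$. If $d=0$, then $w=1$.

Let $x_i$ and $\pi_i>0$ be the nodes and weights of the $(n+1)$-point Gauss quadrature for $\mathcal N(0,1)$. It is exact through degree $2n+1$, and $|x_i|\le2\sqrt n$. We have $\sum\pi_iw(x_i)=P(0)=1$, and $w$ has constant sign on $[-2\sqrt n,2\sqrt n]$. So $\mathbb P(\xi=x_i)=\pi_iw(x_i)$ defines a probability law.

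By exactness and (14), $\mathbb Ee^{z\xi}-e^{z^2/2+\Psi(z)}=O(z^{n+1})$. In particular, $\xi$ has mean zero and variance one. On $|z|=\sqrt n$ this difference has modulus at most $e^{2n}+e^{3n/4}\le2e^{2n}$. The Schwarz lemma completes the proof. $\square$

## D Proof of Theorem 4.4

### D.1 All exponential moments suffice

Assume $S\neq\emptyset$, since otherwise there is nothing to prove. Here $\Delta=0$, so (8) holds for all large $k$. By (6),

$$k^{2k+2}\,\mathbb P(|W|\ge k)\le(Ck)^k+2\cdot60^k\,\mathbb E(4V_K)^{2k+2}.$$

For every $\lambda>0$ we have $\mathbb EV_K^{2k+2}\le(2k+2)!\,\lambda^{-2k-2}\,\mathbb Ee^{\lambda|V_K|}$. Hence $\mathbb P(|W|\ge k)^{1/k}\to0$. So $W$ has all exponential moments, and by Jensen's inequality so do $X_j$ and $W_j$.

By Lemma B.1, the Fourier transforms of the positive measures $\mu^*$ and $\sigma^2\operatorname{Law}(W)$ agree on $[-1,1]$. The two measures thus have the same moments, and these determine the second one. So they are equal. Writing $M_j(z)=\mathbb Ee^{zX_j}$, we obtain

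$$\sum\alpha_j\mathbb E[X_je^{zW}]=z\int e^{zx}d\mu^*=\sigma^2z\,\mathbb Ee^{zW}.$$

The series converges locally uniformly, because $\int e^{\lambda|x|}d\mu^*<\infty$ for every $\lambda$. Therefore $\sum\alpha_jM_j'/M_j=\sigma^2z$, uniformly on compact sets that avoid the zeros of $\mathbb Ee^{zW}$.

Integrating over arbitrarily large circles shows that no $M_j$ has a zero. Integrating along the real axis, where every $\log M_j$ is nonnegative, gives $\log|M_j(z)|\le\sigma^2|z|^2/(2\alpha_j)$. By (P3), $\log M_j$ is quadratic, so every shared source is Gaussian.

Lemma B.1 now gives $\sum a_jb_j=0$. The shared parts of $X$ and $Y$ are jointly Gaussian and uncorrelated, so $X\perp\!\!\!\perp Y$. $\square$

### D.2 One exponential moment does not suffice

*Step 1: a power series.* For $n\ge1$ let

$$u_n=e^{-\frac52\log^2n},\qquad p_n=\tfrac12n^{-3},\qquad w_n=n^{\eta}u_n,\qquad\text{where }\eta=5\log2-3>0.$$

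Define

$$g(z)=-\sum_{n\ge1}\frac{u_n}{p_n}\log(1+p_nz^n)=\sum_{n\ge1}g_nz^n\qquad(|z|\le1).$$

Expanding the logarithms gives

$$g_n=\sum_{dl=n}\frac{(-1)^l}l\,u_dp_d^{\,l-1}=u_n\sum_{dl=n}\frac{(-1)^l}l\,2^{1-l}e^{\frac52\log^2l}\,d^{\,5\log l-3(l-1)}.$$

The exponent of $d$ is $\eta$ for $l=2$ and is nonpositive for every other $l$. The factors depending only on $l$ are absolutely summable. So, for some $c_0>0$,

$$g_n=c_0w_n\mathbf 1\{n\text{ even}\}+O(u_n).$$

For $1\le i\le n/2$ we have $w_{n-i}/w_n\le\exp(10\,i\log n/n)\le e^4i^5$. Since $\sum i^5w_i<\infty$, it follows that $\sum_{i=1}^{n-1}w_iw_{n-i}\le Cw_n$. The $n$-th coefficient of $g^l$ therefore has modulus at most $C^lw_n$. Write $e^{\epsilon g(z)}=1+\sum_{n\ge1}F_nz^n$. Then, uniformly in $n$ and $0<\epsilon\le1$,

$$F_n=\epsilon w_n\big(c_0\mathbf 1\{n\text{ even}\}+O(n^{-\eta})+O(\epsilon)\big). \tag{15}$$

*Step 2: a density.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and put

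$$h=\varphi_1+\sum_{n\ge1}F_ne^{-n}\varphi_{n+1}.$$

By (15), there is a fixed even $n_0$ such that, for all small $\epsilon$ and all even $n\ge n_0$,

$$F_n\ge\tfrac12\epsilon c_0w_n,\qquad F_n\ge4|F_{n-1}|.$$

Since $\varphi_n\le\sqrt2\,\varphi_{n+1}$ and $e\sqrt2<4$, the terms with indices $n-1$ and $n$ have a nonnegative sum for every even $n>n_0$. Hence

$$h\ge\varphi_1+\epsilon\,(c\,\varphi_{n_0+1}-C\varphi_{n_0}),$$

with $c,C>0$ independent of $\epsilon$. The bracket is positive outside a fixed compact interval, and on that interval $\varphi_1$ dominates for small $\epsilon$.

Fix $\epsilon$ so small that $h>0$ and $\alpha_n:=\epsilon u_n/p_n<1$ for all $n\ge1$. Set $\alpha_0=1$.

*Step 3: the sources.* Let $\xi_0$ have density proportional to $h$. For $n\ge1$, let $\xi_n$ be $\mathcal N(0,n)$ with probability $\pi_n=p_ne^{-n}/(1+p_ne^{-n})<1/2$, and zero otherwise. With $z=e^{-1-t^2/2}$, their characteristic functions are

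$$\phi_0(t)=e^{-t^2/2+\epsilon(g(z)-g(1/e))},\qquad\phi_n(t)=\frac{1+p_nz^n}{1+p_ne^{-n}}.$$

Consequently,

$$\sum_{n\ge0}\alpha_n\log\phi_n(t)=-t^2/2\qquad(t\in\mathbb R). \tag{16}$$

This series may be differentiated six times term by term, since $\phi_n\ge1/2$ for $n\ge1$ and $\sum n^3\pi_n<\infty$.

Take all $\xi_n$ and copies $\xi_n'$ to be independent, and set

$$X=\sum_{n\ge0}(\xi_n+\xi_n'),\qquad Y=\sum_{n\ge0}\sqrt{\alpha_n}\,(\xi_n-\xi_n').$$

The sources are symmetric, $\mathbb Ee^{\xi_0}<\infty$, and $\mathbb Ee^{\xi_n}\le1+p_ne^{-n/2}$ for $n\ge1$. So both series converge in every $L^p$, $p<\infty$, and $\mathbb Ee^{|X|}+\mathbb Ee^{|Y|}<\infty$.

*Step 4: conditional moments and dependence.* Exchanging $\xi_n$ with $\xi_n'$ fixes $X$ and reverses the sign of the $n$-th term of $Y$. Thus $\mathbb E(Y\mid X)=0$, and all cross terms in $\mathbb E[Y^2e^{itX}]$ vanish. Also

$$\mathbb E\big[(\xi_n-\xi_n')^2e^{it(\xi_n+\xi_n')}\big]=-2\phi_n^2\,(\log\phi_n)''.$$

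By (16), $\mathbb E[Y^2e^{itX}]=2\,\mathbb Ee^{itX}$ for all real $t$. So $\operatorname{Var}(Y\mid X)=2$.

For $n\ge1$, $\kappa_6(\xi_n)=15n^3\pi_n(1-\pi_n)(1-2\pi_n)>0$. By (16), $\kappa_6(\xi_0)=-\sum_{n\ge1}\alpha_n\kappa_6(\xi_n)<0$. Hence every source is non-Gaussian, and

$$\kappa(X,X,Y,Y,Y,Y)=2\sum_{n\ge0}\alpha_n^2\kappa_6(\xi_n)=-2\sum_{n\ge1}\alpha_n(1-\alpha_n)\kappa_6(\xi_n)<0.$$

So $X$ and $Y$ are dependent. Rescaling them to the normalization of Section 2 completes the proof. $\square$
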